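# On the equality of Clarke and Greenberg-Pierskalla differentials at critical points

Claude

*Autonomous unpublished manuscript*

## Abstract

For a continuous quasiconcave function on an open convex subset of a normed space, we show that the Clarke superdifferential and its horizon cone generate the Greenberg-Pierskalla superdifferential, with the origin added, whenever zero is not a Fréchet supergradient. If the space is separable, one increasing rescaling of the function makes the two superdifferentials equal, up to the origin, at all points that are not local maximizers. Both results have versions for discontinuous functions on arbitrary convex sets. We apply the second one to consumer demand.

## 1 Introduction

The Greenberg-Pierskalla superdifferential of a utility function at a bundle consists of the prices at which that bundle is optimal among those that cost no more. It depends only on the preference. The Clarke superdifferential has a rich calculus, but depends on the scale in which utility is measured. Cerreia-Vioglio, Maccheroni, Marinacci, and Montrucchio [6, Theorem 1] connected the two. For a continuous quasiconcave function $g$ on an open convex subset of a normed space $X$, they proved that

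$$0\notin\partial_Cg(x)\neq\emptyset\implies\overline{\operatorname{cone}}^*\,\partial_Cg(x)=\partial_{GP}g(x)\cup\{0\}.\tag{1}$$

This paper treats the Clarke critical points, where $0\in\partial_Cg(x)$. They need not be exceptional: we construct a locally Lipschitz quasiconcave function on the plane, without local maximizers, whose continuous strictly increasing transformations are all Clarke critical at every point.

We have two main results, which we first describe in the setting of (1). Theorem 1 gives

$$\operatorname{cone}\partial_Cg(x)\cup\partial_C^\infty g(x)=\partial_{GP}g(x)\cup\{0\}$$

as soon as $0$ is not in the *Fréchet* superdifferential. Here $\partial_C^\infty$ is the horizon superdifferential. This formula implies (1), and in the planar example it applies almost everywhere.

Theorem 2 removes the qualification, along with the cone and the closure, by a change of scale. If $X$ has density less than the continuum, in particular if it is separable, there is a continuous strictly increasing $\varphi$ such that

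$$\partial_C(\varphi\circ g)(x)=\partial_{GP}g(x)\cup\{0\}$$

simultaneously at all points that are not local maximizers. In the separable case a generic $\varphi$ works, and so do all but countably many members of an explicit one-parameter family.

With the star-superdifferential on the right-hand side, both theorems hold on arbitrary convex domains. The first then needs no continuity, and the second only upper semicontinuity.

Section 4 examines the limits of these results. In the setting of (1), and away from local maximizers, Theorem 3 gives a necessary and sufficient condition for the equality in (1) to be guaranteed by the strict superlevel set and the first-order behavior of $g$. Proposition 1 shows that, among Hilbert spaces, the density bound in Theorem 2 is exact. Section 5 applies Theorem 2 to demand.

### 1.1 Related literature

The closest work is [6], whose Theorem 1 and Corollary 1 follow from our Theorem 1. As explained in [6], special cases of (1) are due to Penot [13] and to Kabgani and Soleimani-damaneh [10], while Daniilidis et al. [8] proved one inclusion for abstract subdifferentials. Horizon directions were used in normal cone estimates for level sets by Rockafellar [15], at points that are not Clarke critical. Lara and Ramos [11] have recently combined them with strong subdifferentials under a Slater-type condition.

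Another line of work describes the normal cone to a level set through limits of normals or subgradients taken at nearby points: see Borde and Crouzeix [2], Cabot and Thibault [4], and Caro et al. [5]. Such formulas can dispense with qualifications. Ours involve the Clarke superdifferential at the given point only.

The use of Baire category to produce large Clarke subdifferentials comes from Borwein and Wang [3]. Wang [17] showed that a typical increasing homeomorphism of an interval has Clarke subdifferential $[0,\infty)$ everywhere, which is essentially the case $g(t)=t$ of Theorem 2-(b). In our problem the level sets are prescribed, and one function of one variable has to recover all their supporting functionals. The explicit rescalings that we use are the classical singular functions studied by Salem [16].

## 2 Preliminaries

Let $X\neq\{0\}$ be a real normed space, not necessarily complete, with dual $X^*$. Let $C\subseteq X$ be nonempty and convex. Every function $g:C\to\mathbb R$ is extended by $-\infty$ outside $C$. Continuity and local maximality are understood relative to $C$. We set

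$$P_b=\{y\in C:g(y)>b\}.$$

Thus $x\in C$ fails to be a local maximizer exactly when it lies in the closure of $P_{g(x)}$. For $A\subseteq X^*$, let $\operatorname{cone}A=\{0\}\cup\{\lambda\xi:\lambda>0,\ \xi\in A\}$. A bar with an asterisk denotes weak\*-closure, and $\mathfrak c$ is the cardinality of $\mathbb R$.

### 2.1 Greenberg-Pierskalla

The *Greenberg-Pierskalla superdifferential* [9] and the *star-superdifferential* [13, 14] of $g$ at $x\in C$ are

$$\partial_{GP}g(x)=\{\xi\in X^*:\langle y-x,\xi\rangle>0\text{ for all }y\in P_{g(x)}\},$$

$$\partial^\star g(x)=\{\xi\in X^*:\langle y-x,\xi\rangle\ge0\text{ for all }y\in P_{g(x)}\}.$$

Strictly increasing transformations of $g$ leave both unchanged. The second is a weak\*-closed convex cone.

**Lemma 1** *If $C$ is open and $g$ is lower semicontinuous, then $\partial^\star g(x)=\partial_{GP}g(x)\cup\{0\}$. In general, $\partial^\star g(x)$ is the norm closure of $\partial_{GP}g(x)$ whenever the latter is nonempty.*

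**Proof** In the first case $P_{g(x)}-x$ is open, and so is its image under a nonzero functional. An open subset of $\mathbb R$ contained in $[0,\infty)$ omits $0$. For the second claim, if $\xi\in\partial^\star g(x)$ and $\xi_0\in\partial_{GP}g(x)$, then $\xi+\varepsilon\xi_0\in\partial_{GP}g(x)$ for all $\varepsilon>0$. ∎

### 2.2 Clarke and Fréchet

The *Clarke lower derivative* of $g$ at $x\in C$ is

$$g^\downarrow(x;v)=\inf_{\varepsilon>0}\ \liminf_{\substack{(y,r)\to(x,g(x)),\ r\le g(y)\\ t\downarrow0}}\ \sup_{\|v'-v\|<\varepsilon}\frac{g(y+tv')-r}{t},\tag{2}$$

where $(y,r)=(x,g(x))$ is allowed. If $C$ is open and $g$ is continuous, one may take $r=g(y)$, which gives the definition used in [6]. We rely on the following fact from Rockafellar [15, Theorems 1 and 2]: for any function finite at $x$, the set

$$H=\{(v,r)\in X\times\mathbb R:r\le g^\downarrow(x;v)\}$$

is the Clarke tangent cone to the hypograph at $(x,g(x))$, and is a closed convex cone containing the origin.

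The *Clarke superdifferential* and the *horizon superdifferential* are

$$\partial_Cg(x)=\{\xi:\langle v,\xi\rangle\ge g^\downarrow(x;v)\text{ for all }v\},$$

$$\partial_C^\infty g(x)=\{\xi:\langle v,\xi\rangle\ge0\text{ whenever }g^\downarrow(x;v)>-\infty\}.$$

Put $\Gamma g(x)=\operatorname{cone}\partial_Cg(x)\cup\partial_C^\infty g(x)$. A functional $\xi$ belongs to $\Gamma g(x)$ exactly when, for some $\lambda\geq0$, we have $\langle v,\xi\rangle\ge\lambda r$ on $H$. Hence $\Gamma g(x)$ is a convex cone.

The *ascending slope* of $g$ at $x$ is

$$\sigma_g(x)=\limsup_{y\to x,\ y\ne x}\frac{\max\{g(y)-g(x),0\}}{\|y-x\|}\in[0,\infty].$$

It vanishes exactly when $0$ belongs to the Fréchet superdifferential $\partial_Fg(x)$.

**Lemma 2** *Let $x\in C$.*

*(i) We have $\partial_Cg(x)+\partial_C^\infty g(x)\subseteq\partial_Cg(x)$. If $\partial_Cg(x)\ne\emptyset$, then $\operatorname{cone}\partial_Cg(x)$ is norm dense in $\Gamma g(x)$.*

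*(ii) If $\langle v,\xi\rangle\ge0$ for all $\xi\in\Gamma g(x)$, then $g^\downarrow(x;v)\ge0$.*

*(iii) If $x_n\to x$, $g(x_n)\to g(x)$, and $\sigma_g(x_n)\to0$, then $0\in\partial_Cg(x)$. In particular, $0\notin\partial_Cg(x)$ implies $0\notin\partial_Fg(x)$.*

**Proof** (i) The inclusion follows from the definitions. For $\xi_0\in\partial_Cg(x)$, $\xi\in\partial_C^\infty g(x)$, and $\varepsilon>0$, it gives $\xi+\varepsilon\xi_0=\varepsilon(\xi_0+\xi/\varepsilon)\in\operatorname{cone}\partial_Cg(x)$.

(ii) If $(v,0)\notin H$, separation gives $(\xi,\lambda)$ with $\langle v,\xi\rangle<0\le\langle v',\xi\rangle-\lambda r$ for all $(v',r)\in H$. Since $(0,-1)\in H$, we have $\lambda\ge0$. So $\xi\in\Gamma g(x)$.

(iii) Given $v$, choose $t_n\in(0,1/n)$ so small that

$$g(x_n+t_nv')-g(x_n)\le(\sigma_g(x_n)+1/n)\,t_n\|v'\|$$

whenever $\|v'-v\|<1$. Then (2) yields $g^\downarrow(x;v)\le0$. ∎

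### 2.3 Rescalings

Let $\Phi$ be the set of continuous strictly increasing functions $\mathbb R\to\mathbb R$, with the topology of locally uniform convergence. It is a $G_\delta$ subset of the completely metrizable space of continuous nondecreasing functions, and so it is a Baire space.

For $p\in(0,1)$, let $\varphi_p$ on $[0,1]$ be the distribution function of a random number whose binary digits are independent and equal to $1$ with probability $p$. Extend it by $\varphi_p(t+1)=\varphi_p(t)+1$. Then $\varphi_p\in\Phi$, and $\varphi_{1/2}$ is the identity. By the strong law of large numbers, the Stieltjes measure $\nu_p$ of $\varphi_p$ is concentrated on the Borel set $E_p$ of numbers in whose fractional part the digit $1$ has limiting frequency $p$. These sets are pairwise disjoint.

**Definition 1** *A* test *is a nondecreasing function $m:I\to\mathbb R$ on a nondegenerate compact interval. A function $\varphi\in\Phi$* passes *the test if, for every $\delta>0$:*

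*(A) there are $b<c$ in $I$ with $m(c)-m(b)<\delta(\varphi(c)-\varphi(b))$;*

*(B) if $m$ is not constant, there are $b<c$ in $I$ with $\varphi(c)-\varphi(b)<\delta(m(c)-m(b))$.*

**Lemma 3** *A given test is passed by $\varphi_p$ for all but countably many $p$. The functions that pass it form a dense $G_\delta$ subset of $\Phi$.*

**Proof** Let $\mu$ be the Stieltjes measure of $m$ on the interior $J$ of $I$. It is finite. If (A) fails for $\varphi_p$ and some $\delta$, then $\mu\ge\delta\nu_p$ on $J$. If (B) fails, then $m$ is continuous and nonconstant, and $0\ne\delta\mu\le\nu_p$ on $J$. In both cases $\mu(E_p\cap J)>0$, which can happen for only countably many $p$.

For fixed $\delta$, each of (A) and (B) defines an open subset of $\Phi$. Since we may restrict to $\delta=1/n$, it remains to prove that these sets are dense. Fix $\varphi\in\Phi$ and $\eta>0$.

For (A), subdivide $I$ to find $b<c$ with $m(c)-m(b)<\delta\eta$. Add to $\varphi$ the function that equals $0$ up to $b$, equals $\eta$ from $c$ on, and is affine in between.

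For (B), with $m$ nonconstant, subdivide $I$ to find $b<c$ with $m(b)<m(c)$ and $\varphi(c)-\varphi(b)<\eta$. Take $c'>c$ with $\varphi(c')-\varphi(b)<\eta$. On $[b,c']$, replace $\varphi$ by a continuous strictly increasing function with the same endpoint values and with increment less than $\delta(m(c)-m(b))$ on $[b,c]$.

Each modification stays within $\eta$ of $\varphi$ and has the required property. ∎

## 3 Main results

### 3.1 The Fréchet qualification

Our first theorem assumes neither that $g$ is continuous nor that $C$ is open.

**Theorem 1** *Let $g$ be quasiconcave and $x\in C$. Then $\Gamma g(x)\subseteq\partial^\star g(x)$. If $0\notin\partial_Fg(x)$, then*

$$\operatorname{cone}\partial_Cg(x)\cup\partial_C^\infty g(x)=\partial^\star g(x).\tag{3}$$

*More precisely, in this case every unit vector $\xi\in\partial^\star g(x)$ either belongs to $\partial_C^\infty g(x)$ or satisfies $\lambda\xi\in\partial_Cg(x)$ for some real $\lambda\ge\sigma_g(x)$.*

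The hypothesis asks only that $g$ grow at a linear rate along one sequence tending to $x$. It cannot be replaced by $\partial_Cg(x)\ne\{0\}$. Indeed, for $g(y)=\min\{y_1,y_2^3\}$ we have $\partial_Cg(0)=[0,1]\times\{0\}$ and $\partial_C^\infty g(0)=\{0\}$, while $\partial^\star g(0)=\mathbb R^2_+$.

**Proof** There are three steps.

(i) Let $z\in P_{g(x)}$ and $\varepsilon>0$. Suppose that $\|y-x\|<\varepsilon$, $r\le g(y)$, and $r<g(z)$. The vector $v'=z-y$ is within $\varepsilon$ of $z-x$, and quasiconcavity gives $g(y+tv')\ge r$ for $t\in(0,1)$. Thus $g^\downarrow(x;z-x)\ge0$. It follows that $\langle z-x,\xi\rangle\ge0$ for all $\xi\in\Gamma g(x)$, which proves the inclusion.

(ii) Let $\xi\in\partial^\star g(x)$ have norm one, and let $0<c<\sigma_g(x)$. We claim that

$$\langle v,\xi\rangle<0\implies g^\downarrow(x;v)\le c\langle v,\xi\rangle.\tag{4}$$

Write $\gamma=-\langle v,\xi\rangle$ and take $\varepsilon\in(0,\gamma)$. Choose $y_n\to x$, $y_n\ne x$, such that

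$$r_n:=g(x)+c\|y_n-x\|\le g(y_n),$$

and set $t_n=\|y_n-x\|/(\gamma-\varepsilon)$. If $\|v'-v\|<\varepsilon$, then

$$\langle y_n+t_nv'-x,\xi\rangle<\|y_n-x\|-t_n(\gamma-\varepsilon)=0.$$

Hence $g(y_n+t_nv')\le g(x)$, and so $(g(y_n+t_nv')-r_n)/t_n\le-c(\gamma-\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives (4).

(iii) Consider the two convex cones in $\mathbb R^2$

$$A=\{(\langle v,\xi\rangle,r):(v,r)\in H\},\qquad O=\{(s,r):s<0,\ r>cs\text{ for some }c\in(0,\sigma_g(x))\}.$$

They are nonempty and, by (4), disjoint. So there is $(\alpha,\beta)\ne(0,0)$ such that $\alpha s-\beta r$ is nonnegative on $A$ and nonpositive on the closure of $O$. This closure contains $(0,1)$ and $(-1,-c)$. Therefore $\beta\ge0$ and $\alpha\ge\beta c$ for every $c\in(0,\sigma_g(x))$.

If $\beta=0$, then $\alpha>0$ and $\xi\in\partial_C^\infty g(x)$. If $\beta>0$, then $\lambda=\alpha/\beta\ge\sigma_g(x)$ and $\lambda\xi\in\partial_Cg(x)$. ∎

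**Corollary 1** *Let $C$ be open, $g$ lower semicontinuous and quasiconcave, and $0\notin\partial_Fg(x)$. If $\partial_Cg(x)\ne\emptyset$, then $\partial_{GP}g(x)\cup\{0\}$ is both the norm closure and the weak\*-closure of $\operatorname{cone}\partial_Cg(x)$. No closure is needed if $0\in\partial_Cg(x)$ or if $g^\downarrow(x;\cdot)$ is finite.*

**Proof** The first claim follows from (3), Lemmas 1 and 2-(i), and the weak\*-closedness of $\partial^\star g(x)$. If $0\in\partial_Cg(x)$, then $\partial_C^\infty g(x)\subseteq\partial_Cg(x)$. If $g^\downarrow(x;\cdot)$ is finite, then $\partial_C^\infty g(x)=\{0\}$. ∎

In view of Lemma 2-(iii), this contains (1).

### 3.2 Equality after rescaling

The second theorem makes no assumption on the derivatives of $g$.

**Theorem 2** *Let $X$ have a dense subset of cardinality $\kappa<\mathfrak c$, and let $g$ be upper semicontinuous and quasiconcave. There is $\varphi\in\Phi$ such that*

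$$\partial_C(\varphi\circ g)(x)=\partial^\star g(x)\tag{5}$$

*at every $x\in C$ that is not a local maximizer. Moreover:*

*(a) $\varphi_p$ has this property for all but at most $\kappa$ values of $p\in(0,1)$;*

*(b) if $X$ is separable, the functions with this property contain a dense $G_\delta$ subset of $\Phi$.*

Even for separable $X$, the dual may be nonseparable and the sets $P_b$ may have empty interior. To obtain few enough tests, we measure the motion of these sets with the following gauges, which are indexed by vectors of $X$.

**Lemma 4** *Let $w\in X$ and $k\in\mathbb N$ satisfy $k\|w\|\ge1$, and set*

$$q(y)=q_{k,w}(y)=\inf_{s\in\mathbb R}\{k\|y+sw\|+s\}.$$

*Then $q$ is finite and $k$-Lipschitz, $q(0)=0$, and $q(y+tw)=q(y)-t$. If $\zeta\in X^*$ satisfies $\langle w,\zeta\rangle=-1$ and $\|\zeta\|\le k-1$, then*

$$\langle y,\zeta\rangle\ge0\implies\|y\|\le(1+k\|w\|)\,q(y).$$

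**Proof** The condition $k\|w\|\geq1$ gives $|q(y)|\le k\|y\|$, and the first assertions follow. For the last one, fix $s$ and put $e=y+sw$ and $Q=k\|e\|+s$. Since $s=\langle y,\zeta\rangle-\langle e,\zeta\rangle$, we have

$$Q\ge\|e\|+\langle y,\zeta\rangle\quad\text{and}\quad|s|\le\langle y,\zeta\rangle+(k-1)\|e\|\le kQ.$$

Thus $\|y\|\le\|e\|+|s|\|w\|\le(1+k\|w\|)Q$. Now take the infimum over $s$. ∎

**Proof of Theorem 2** Let $D$ be dense in $X$ and of cardinality $\kappa$, which is necessarily infinite. Let $\Psi$ consist of the functions $\|\cdot-z\|$ and $q_{k,w}(\cdot-z)$, with $z,w\in D$, $k\in\mathbb N$, and $k\|w\|\ge1$. For $\psi\in\Psi$, the function

$$m_\psi(b)=\inf_{y\in P_b}\psi(y)\in[-\infty,\infty]$$

is nondecreasing. Take as tests its restrictions to the nondegenerate compact intervals with rational endpoints on which it is finite. There are at most $\kappa$ tests in all. By Lemma 3, it suffices to prove (5) when $\varphi$ passes all of them.

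Set $h=\varphi\circ g$. Fix $x\in C$ that is not a local maximizer, and let $a=g(x)$.

(i) We show that $\partial^\star g(x)\subseteq\partial_C^\infty h(x)$. Let $\xi\in\partial^\star g(x)$ and $\langle v,\xi\rangle<0$. We must prove that $h^\downarrow(x;v)=-\infty$.

Scale $\xi$ so that $\langle v,\xi\rangle=-2$. Choose an integer $k\ge\|\xi\|+1$, put $\varepsilon=1/(4k)$, and take $w\in D$ with $\|w-v\|<\varepsilon$. Then $\langle w,\xi\rangle<-1$, so Lemma 4 applies to $q=q_{k,w}$ and $\zeta=\xi/|\langle w,\xi\rangle|$. With $M=1+k\|w\|$, it gives

$$\|y-x\|\le Mq(y-x)\qquad\forall y\in P_a,\tag{6}$$

$$q(y+tv')\le q(y)-t/2\qquad\text{if }y\in X,\ t>0,\ \|v'-v\|<\varepsilon.\tag{7}$$

Fix $\delta>0$. Choose $z\in D$ and $y_0\in P_a$, both at distance less than $\delta/k$ from $x$. Put $\psi=q(\cdot-z)$ and $m=m_\psi$. Let $I$ be a nondegenerate compact interval with rational endpoints contained in $(a,\min\{g(y_0),a+\delta\})$. For $b\in I$ we have $y_0\in P_b\subseteq P_a$. By (6) and the Lipschitz property of $q$,

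$$-\delta\le m(b)\le\psi(y_0)<2\delta.$$

So the restriction of $m$ to $I$ is one of the tests. By (A), there are $b<c$ in $I$ such that

$$m(c)-m(b)<\delta\Delta,\qquad\text{where }\Delta=\varphi(c)-\varphi(b).$$

Pick $y\in P_c$ with $\psi(y)<\min\{2\delta,m(b)+\delta\Delta\}$. Then $q(y-x)<3\delta$, and (6) gives $\|y-x\|<3M\delta$.

Set $r=\varphi(c)\le h(y)$ and $t=2\delta\Delta$. If $\|v'-v\|<\varepsilon$, then (7) gives $\psi(y+tv')<m(b)$. Therefore $y+tv'\notin P_b$, and

$$\frac{h(y+tv')-r}{t}\le\frac{\varphi(b)-\varphi(c)}{t}=-\frac1{2\delta}.$$

As $\delta\downarrow0$, we have $(y,r)\to(x,h(x))$ and $t\to0$, while $\varepsilon$ stays fixed. Hence $h^\downarrow(x;v)=-\infty$.

(ii) We show that $0\in\partial_Ch(x)$. Fix $v\in X$ and $\delta>0$. Choose $y_0\in P_a$ with $\|y_0-x\|<\delta$ and a rational $\beta\in(a,\min\{g(y_0),a+\delta\})$. By upper semicontinuity, there is $\rho\in(0,\delta)$ with $\operatorname{dist}(x,P_\beta)\ge3\rho$. Next choose $y_1\in P_a$ and $z\in D$, both at distance less than $\rho$ from $x$, and a rational $\alpha\in(a,g(y_1))$. Since $y_1\notin P_\beta$, we have $\alpha<\beta$.

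For $\psi=\|\cdot-z\|$ and $m=m_\psi$,

$$0\le m(\alpha)<2\rho\le m(\beta)<2\delta.$$

Thus $m$ is a nonconstant test on $[\alpha,\beta]$. By (B), there are $b<c$ in this interval such that

$$\varphi(c)-\varphi(b)<\delta\Delta,\qquad\text{where now }\Delta=m(c)-m(b)\in(0,2\delta).$$

Pick $y\in P_b$ with $\|y-z\|<m(b)+\Delta/2$. Then $\|y-x\|<3\delta$. Set $r=\varphi(b)\le h(y)$ and $t=\Delta/(2\|v\|+2)$. If $\|v'-v\|<1$, then $\|y+tv'-z\|<m(c)$. Therefore $y+tv'\notin P_c$, and

$$\frac{h(y+tv')-r}{t}\le\frac{\varphi(c)-\varphi(b)}{t}<\delta(2\|v\|+2).$$

Letting $\delta\downarrow0$ gives $h^\downarrow(x;v)\le0$.

(iii) The first two steps and Lemma 2-(i) give $\partial^\star g(x)\subseteq\partial_Ch(x)$. Since $h$ is quasiconcave, Theorem 1 gives $\partial_Ch(x)\subseteq\partial^\star h(x)=\partial^\star g(x)$. ∎

For separable spaces, we can now characterize the continuous functions for which some scale yields the equality in (1) outside the set of maximizers.

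**Corollary 2** *Let $X$ be separable, $C$ open, and $g$ continuous and quasiconcave. The following are equivalent:*

*(i) every local maximizer of $g$ is global;*

*(ii) for some $\varphi\in\Phi$, we have $\partial_C(\varphi\circ g)(x)=\partial_{GP}g(x)\cup\{0\}$ at all $x\notin\operatorname{argmax}g$;*

*(iii) for some $\varphi\in\Phi$, we have $\overline{\operatorname{cone}}^*\partial_C(\varphi\circ g)(x)=\partial_{GP}g(x)\cup\{0\}$ at all $x\notin\operatorname{argmax}g$.*

**Proof** By Theorem 2 and Lemma 1, (i) implies (ii), and (ii) implies (iii). Suppose that $x$ is a local but not global maximizer. Then $P=P_{g(x)}$ is nonempty, open, and convex, and $g\le g(x)$ on an open ball $B\subseteq C$ around $x$. For small $t>0$, the open set $B\cap((1-t)x+tP)$ is nonempty, and $g=g(x)$ on it by quasiconcavity. At any of its points $y$, we have $\partial_C(\varphi\circ g)(y)=\{0\}$ for all $\varphi$. Separating $y$ from $P$ gives a nonzero element of $\partial_{GP}g(y)$. So (iii) fails. ∎

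## 4 Refinements and counterexamples

### 4.1 The weakest first-order qualification

In this subsection $C$ is open, $g$ is continuous and quasiconcave, and $x$ is not a local maximizer. Write $P=P_{g(x)}$ and

$$T=\{v\in X:\langle v,\xi\rangle\ge0\text{ for all }\xi\in\partial^\star g(x)\}.$$

This is the closed cone generated by $P-x$.

**Definition 2** *A* first-order variant *of $g$ at $x$ is a continuous quasiconcave function $h$, defined on an open convex neighborhood $V\subseteq C$ of $x$, such that $h(y)-g(y)=o(\|y-x\|)$ and $\{h>h(x)\}=P\cap V$.*

Since $x$ lies in the closure of the open convex set $P$, each segment $(x,y]$ with $y\in P$ is contained in $P$. Hence all variants have the same Greenberg-Pierskalla superdifferential at $x$.

**Theorem 3** *Let $C$ be open, $g$ continuous and quasiconcave, and $x\in C$ not a local maximizer. The following are equivalent:*

*(i) either $0\notin\partial_Fg(x)$, or*

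$$\liminf_{t\downarrow0}\frac{g(x+tv)-g(x)}{t}<0\qquad\forall v\notin T;\tag{8}$$

*(ii) $\overline{\Gamma h(x)}^*=\partial_{GP}h(x)\cup\{0\}$ for every first-order variant $h$;*

*(iii) $\overline{\operatorname{cone}}^*\partial_Ch(x)=\partial_{GP}h(x)\cup\{0\}$ for every first-order variant $h$ with $\partial_Ch(x)\ne\emptyset$.*

Condition (8) is a Dini version of the constraint qualification of Abadie [1]. Neither alternative in (i) implies the other, as $\max\{t,t^3\}$ and $\min\{t,t^3\}$ show at $0$.

**Proof** Assume $x=0$ and $g(0)=0$. We begin with a form of Crouzeix's local monotonicity [7] (see also [6, Lemma 2]). Fix $u\in P$. By continuity, there is $\rho>0$ such that $y,y+u'\in C$ and $g(y+u')>g(y)$ whenever $\|y\|<\rho$ and $\|u'-u\|<\rho$. Then $g(y+\tau u')\ge g(y)$ for $\tau\in[0,1]$.

Given $v\notin T$, choose $\eta>0$ with $w=v+\eta u\notin T$, and put $\varepsilon=\eta\rho/2$. Apply the last inequality with $y=tv'$, $u'=(w'-v')/\eta$, and $\tau=t\eta$. We obtain $t_0>0$ such that

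$$g(tw')\ge g(tv')>-\infty\qquad\text{if }0<t\le t_0,\ \|v'-v\|<\varepsilon,\ \|w'-w\|<\varepsilon.\tag{9}$$

(i) implies (ii). Every variant inherits (i) and the standing hypotheses, so it suffices to consider $h=g$. If $0\notin\partial_Fg(0)$, apply Theorem 1 and Lemma 1. If (8) holds, then for each $v\notin T$, (9) gives

$$g^\downarrow(0;v)\le\liminf_{t\downarrow0}g(tw)/t<0.$$

By Lemma 2-(ii), every vector at which all elements of $\Gamma g(0)$ are nonnegative belongs to $T$. The bipolar theorem yields $\partial^\star g(0)\subseteq\overline{\Gamma g(0)}^*$. Theorem 1 gives the opposite inclusion.

(ii) implies (iii) by Lemma 2-(i).

(iii) implies (i). Suppose that (i) fails. Then $\max\{g(y),0\}=o(\|y\|)$, and $\liminf_{t\downarrow0}g(tv)/t\ge0$ for some $v\notin T$. Take $w$, $\varepsilon$, and $t_0$ as in (9). We construct a variant $h$ with $h^\downarrow(0;w)\ge0$.

For $0<t\le t_0$, set

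$$\omega(t)=t+\sup_{0<\tau\le t}\frac{\max\{-g(\tau v),0\}}{\tau},\qquad e(t)=t\omega(t),$$

and let $e(0)=0$. The function $\omega$ is finite, positive, and increasing, and it tends to $0$ at $0$. If $\|z\|<\varepsilon t$, then (9) gives $g(z+tw)\ge g(tv)\ge-e(t)$. By quasiconcavity,

$$g(z+sw)\ge\min\{g(z),-e(t)\}\qquad\text{if }z\in C,\ \|z\|<\varepsilon t,\ 0\le s\le t\le t_0.\tag{10}$$

Fix $M>\max\{1,1/\varepsilon,\|w\|/\varepsilon\}$. Choose $s_0\in(0,t_0/(4M))$ so small that $y-sw\in C$ for all $y\in V=\{y:\|y\|<s_0\}$ and $s\in[0,s_0]$. Define

$$\theta(s)=\int_0^{4Ms}\omega(\tau)\,d\tau,\qquad f(y)=\max_{0\le s\le s_0}\min\{g(y-sw),-\theta(s)\}\quad(y\in V).$$

The function $\theta$ is continuous and strictly increasing, and $\theta(s)\ge e(2Ms)$. The inner minimum is jointly continuous and quasiconcave in $(y,s)$, so $f$ is continuous and quasiconcave. Also $\min\{g,0\}\le f\le0$.

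Let $s=s(y)$ attain the maximum. For $y\ne0$, apply (10) with $z=y-sw$ and $t=M(\|y\|+s)$. Since $e(t)\le\max\{e(2M\|y\|),\theta(s)\}$, we get

$$\min\{g(y),0\}\ge\min\{f(y),-e(2M\|y\|)\}\ge f(y)-e(2M\|y\|).$$

Consequently,

$$f(y)=\min\{g(y),0\}+o(\|y\|).\tag{11}$$

Let $d(y)=\operatorname{dist}(y,X\setminus P)$. This function is $1$-Lipschitz, is positive exactly on $P$, and satisfies $d(y)\le\|y\|$. It is quasiconcave because $\{d\ge c\}=\bigcap_{\|z\|<c}(P-z)$ for $c>0$.

Set $h=f+d^2$ on $V$. Since $f=0$ on $P\cap V$, the set $\{h\ge c\}$ equals $\{d^2\ge c\}\cap V$ for $c>0$ and $\{f\ge c\}$ for $c\le0$. So $h$ is quasiconcave, and $\{h>0\}=P\cap V$. By (11) and $\max\{g(y),0\}=o(\|y\|)$, it is a first-order variant of $g$.

As $y\to0$, we have $\theta(s(y))\le-f(y)\to0$, and hence $s(y)\to0$. For small $y$ and $t>0$, we may therefore use $s(y)+t$ in the definition of $f(y+tw)$. This gives

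$$f(y+tw)-f(y)\ge\theta(s(y))-\theta(s(y)+t).$$

It follows that

$$\frac{h(y+tw)-h(y)}{t}\ge-4M\omega\big(4M(s(y)+t)\big)-2\|y\|\|w\|.$$

The right-hand side tends to $0$ as $(y,t)\to(0,0)$, so $h^\downarrow(0;w)\ge0$.

Since $\sigma_h(0)=0$, Lemma 2-(iii) shows that $\partial_Ch(0)\ne\emptyset$. Every element of $\overline{\operatorname{cone}}^*\partial_Ch(0)$ is nonnegative at $w$. As $w\notin T$, some element of $\partial_{GP}h(0)$ is negative at $w$. Thus (iii) fails. ∎

### 4.2 Large spaces

A *biorthogonal system* is a family $(e_i,\xi_i)$ in $X\times X^*$ such that $\langle e_i,\xi_j\rangle$ equals $1$ for $i=j$ and $0$ otherwise.

**Proposition 1** *Suppose that $X$ has a biorthogonal system of cardinality $\mathfrak c$. There is a Lipschitz quasiconcave $g:X\to\mathbb R$ with the following property: for every $\varphi\in\Phi$, some point $x$ that is not a local maximizer satisfies*

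$$\partial_C(\varphi\circ g)(x)=\{0\}\ne\partial_{GP}g(x)\cup\{0\}.$$

In particular, on a Hilbert space every upper semicontinuous quasiconcave function admits a rescaling as in Theorem 2 if and only if the space has density less than $\mathfrak c$. We do not settle the case of spaces of density at least $\mathfrak c$ that have no such system.

**Proof** Index the system by $\Phi$, which has cardinality $\mathfrak c$, and normalize it so that $\|\xi_\varphi\|=1$. Let $\theta_\varphi$ be the inverse of

$$t\mapsto t+\pi^{-1}\arctan(\varphi(t)-\varphi(0)).$$

It is strictly increasing and $1$-Lipschitz, with $\theta_\varphi(0)=0$ and $|\theta_\varphi(s)-s|<1/2$. Moreover,

$$\varphi(\theta_\varphi(s))=\varphi(0)+\tan\big(\pi(s-\theta_\varphi(s))\big),$$

so $\varphi\circ\theta_\varphi$ is Lipschitz near $0$. Put $\chi(s)=s^3/(1+s^2)$ and

$$g_\varphi(y)=\theta_\varphi\big(\chi(2+\langle y,\xi_\varphi\rangle)\big),\qquad g=\inf_{\varphi\in\Phi}g_\varphi.$$

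Each $g_\varphi$ is quasiconcave and $2$-Lipschitz, and $g_\varphi(0)>1$. So $g$ is finite, quasiconcave, and Lipschitz.

At $x=-2e_\varphi$, the function $g_\varphi$ vanishes and all the others exceed $1$. Hence $g=g_\varphi$ near $x$, and $x$ is not a local maximizer. Since $g\le g_\varphi$, we have $\xi_\varphi\in\partial_{GP}g(x)$. Finally, $\chi$ is $C^1$ with $\chi'(0)=0$, so the Lipschitz constants of $\varphi\circ g$ on balls shrinking to $x$ tend to $0$. Thus $\partial_C(\varphi\circ g)(x)=\{0\}$. ∎

The size of the space matters only for the simultaneous statement.

**Proposition 2** *Let $X$ be any normed space, $g$ upper semicontinuous and quasiconcave, and $x\in C$ not a local maximizer. Then (5) holds at $x$ for all $\varphi$ in a dense $G_\delta$ subset of $\Phi$.*

**Proof** Let $U_n$ be the set of $\varphi$ for which some $y\in P_{g(x)}$ satisfies $\|y-x\|<1/n$ and $\varphi(g(y))-\varphi(g(x))>n\|y-x\|$. It is open. It is also dense: given $\eta\in(0,1)$, take $y\in P_{g(x)}$ with $n\|y-x\|<\eta$, and increase the increment of $\varphi$ on $[g(x),g(y)]$ by $\eta$, as in Lemma 3.

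For $\varphi\in\bigcap_nU_n$ we have $\sigma_{\varphi\circ g}(x)=\infty$. The last assertion of Theorem 1 then gives $\partial^\star g(x)\subseteq\partial_C^\infty(\varphi\circ g)(x)$. Step (ii) of the proof of Theorem 2 can be carried out with $z=x$, and then involves only countably many tests. Lemma 3 and step (iii) complete the proof. ∎

### 4.3 Two examples

The first example shows that Theorem 2 cannot be obtained by applying (1) to a suitable rescaling.

**Proposition 3** *There is a locally Lipschitz quasiconcave $g:\mathbb R^2\to\mathbb R$, without local maximizers, such that:*

*(i) $0\notin\partial_Fg(x)$ for almost every $x$;*

*(ii) $0\in\partial_C(\varphi\circ g)(x)$ for every $x$ and every $\varphi\in\Phi$.*

**Proof** For $j\ge1$, choose a nondecreasing $C^2$ function $F_j$ with $F_j(0)=0$, $F_j(t+1)=F_j(t)+1$, and $F_j'(0)>j2^j$. Take $n_j\ge j^2(\|F_j'\|_\infty+\|F_j''\|_\infty)$ and set

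$$G(b,s)=b+s^2+\sum_{j\ge1}\frac{F_j(n_jb+js)}{2^jn_j}.$$

Since $|F_j(t)|\le|t|+1$, the series converges locally uniformly. The first two derivatives in $s$ of its $j$th term are bounded by $2^{-j}$. In particular, $G(b,\cdot)$ is convex. Also $G(c,s)-G(b,s)\ge c-b$ for $c>b$.

Define $g$ by $G(g(s,u),s)=u$. It is strictly increasing in $u$, and $\{g\ge b\}$ is the epigraph of $G(b,\cdot)$. If $c=g(s',u')>b=g(s,u)$, then

$$c-b\le G(c,s')-G(b,s')\le|u'-u|+(|s|+|s'|+1)|s'-s|.\tag{12}$$

So $g$ is quasiconcave and locally Lipschitz, and has no local maximizers.

(i) For fixed $s$, the function $G(\cdot,s)$ is a convergent sum of nondecreasing $C^1$ functions, and so is locally absolutely continuous. It has a finite derivative outside a null set, whose image is null. Hence $\partial g(s,u)/\partial u>0$ for almost every $u$. By Fubini's theorem, $\sigma_g>0$ almost everywhere.

(ii) Fix $\varphi$ and $x=(s_0,u_0)$. Let $b$ be a point where $\varphi$ has a finite derivative. Choose $s_j\in[s_0,s_0+1/j]$ with $n_jb+js_j\in\mathbb Z$, and put $y_j=(s_j,G(b,s_j))$. For $(c,s')$ near $(b,s_j)$ with $c>b$, the $j$th term of the series gives

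$$G(c,s')-G(b,s')\ge j(c-b).$$

By (12), $\sigma_g(y_j)\le(2|s_0|+4)/j$ in the Euclidean norm. Therefore $\sigma_{\varphi\circ g}(y_j)\le\varphi'(b)\sigma_g(y_j)\to0$, while $y_j\to(s_0,G(b,s_0))$. By Lebesgue's theorem, $b$ can be taken arbitrarily close to $g(x)$. So there are $x_n\to x$ with $\sigma_{\varphi\circ g}(x_n)\to0$, and Lemma 2-(iii) applies. ∎

The second example shows that irregular rescalings cannot be avoided, even if one asks only for the equality of closed cones. Let $(r_j)$ enumerate the rationals, and let $g:\mathbb R\to\mathbb R$ be the inverse of the Pompeiu-type function

$$t\mapsto t+\sum_{j\ge1}2^{-j}\arctan\sqrt[3]{t-r_j}.$$

Then $g$ is Lipschitz and strictly increasing, so $\partial_{GP}g(x)=(0,\infty)$ everywhere. Its Lipschitz constants on intervals shrinking to $x_j=g^{-1}(r_j)$ tend to $0$. If $\varphi\in\Phi$ is Lipschitz on some open interval, then $\partial_C(\varphi\circ g)(x_j)=\{0\}$ for each $r_j$ in that interval. Thus every $\varphi$ that satisfies Corollary 2-(iii) for this $g$ is nowhere locally Lipschitz.

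## 5 Consumer demand

Let $u:C\to\mathbb R$ be a utility function. Given a price $\xi\in X^*$ and a wealth level $w$, the demand is

$$d(\xi,w)=\operatorname{argmax}\{u(y):y\in C,\ \langle y,\xi\rangle\le w\}.$$

Consumption sets with empty interior, such as $L^2_+[0,1]$, are common in infinite dimensional models (see [12]). Theorem 2 covers them, and provides one utility scale in which a first-order condition characterizes demand at all prices.

**Corollary 3** *Let $X$ be separable, and let $u$ be continuous and quasiconcave, without local maximizers. For all but countably many $p\in(0,1)$,*

$$d(\xi,w)=\{x\in C:\langle x,\xi\rangle=w\text{ and }\xi\in\partial_C(\varphi_p\circ u)(x)\}$$

*for every $\xi\in X^*$ and every real $w>\inf_{y\in C}\langle y,\xi\rangle$.*

**Proof** By Theorem 2, we may replace $\partial_C(\varphi_p\circ u)(x)$ with $\partial^\star u(x)$. If $x\in d(\xi,w)$, the budget constraint binds, because otherwise $x$ would be a local maximizer. Hence $\xi\in\partial_{GP}u(x)\subseteq\partial^\star u(x)$.

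The converse is the usual cheaper point argument. Let $\langle x,\xi\rangle=w$ and $\xi\in\partial^\star u(x)$, and choose $z\in C$ with $\langle z,\xi\rangle<w$. Suppose that an affordable $y$ satisfies $u(y)>u(x)$. For small $t>0$, the bundle $(1-t)y+tz$ is then strictly better and strictly cheaper than $x$. This contradicts $\xi\in\partial^\star u(x)$. ∎
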